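\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\X}{\mathcal X_\ep}
\newcommand{\Per}{\operatorname{Per}}

\title{An Isoperimetric Law for Regional Quarantine in a Spatiotemporal SQEIAR Epidemic Model with Sedentary Susceptibles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine where a limited quarantine should be imposed in a reaction--diffusion SQEIAR model. The population is uniform, susceptible individuals do not diffuse, and there is no reinfection. The other classes diffuse at rates of order $\ep^2$, and the initial outbreak has density $o(\ep^2)$. We minimize the total number of infections over all space- and time-dependent quarantine rates below a fixed bound, when too few people can be quarantined to reach herd immunity everywhere. Although the cost contains no geometric term, the problem converges to the relative isoperimetric problem as $\ep\to0$. Asymptotically optimal controls bring a set $\omega$ exactly to herd immunity and leave its complement unprotected. The infections in excess of an explicit universal minimum amount to $\sigma\ep\Per(\omega)+o(\ep)$ with $\sigma>0$, and $\omega$ has least relative perimeter among sets of its volume. In this regime regional quarantine is strictly better than uniform coverage, and in a convex territory the ideal number of regions is one.
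\end{abstract}

\noindent\textbf{AMS classification:} 49J45; 49Q20, 49J20, 92D30.

\section{Introduction}

An authority can rarely quarantine enough people to stop an epidemic everywhere. It must then decide whether to spread its effort or to concentrate it and, in the second case, in how many regions and of what shape. In \cite{EEM}, Elghandouri, Ezzinbi and Mezzan proposed regional quarantine as a substitute for widespread quarantine in a reaction--diffusion SQEIAR model. They fixed $n$ regions, studied the optimal intensity of the control inside them, and closed by asking for the ideal number of regions.

Several related questions have been studied. In \cite{AC}, an epidemic system is stabilized by a control acting on a prescribed subregion. In \cite{KS}, it was observed that a limited stock of vaccine is best shared unequally between populations, and in \cite{DJWD} this was explained, for non-interacting populations, by the convex--concave shape of the herd effect. Without interaction, however, the position of the protected populations plays no role. In \cite{DDZ}, following earlier work of Cairns, Friedland, and Hill and Longini, the effective reproduction number was shown to be convex in the vaccination strategy for symmetric kernels with nonnegative spectrum. In a homogeneous territory, that criterion favors uniform coverage. In \cite{ADP}, the minimization of the final size in a nonlocal SIR model was reduced to a static problem, which was solved for small budgets and kernels depending on one variable only. For the diffusive logistic equation, optimal resources are known to fragment as the diffusion vanishes \cite{MR,MNP}. To our knowledge, the geometry of the region that minimizes the final size of a spatial epidemic has not been identified.

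Here we answer the question of \cite{EEM} for a small outbreak in a uniform population with sedentary susceptibles and no reinfection, in the limit where the transmission range $\ep$ is small compared with the territory $\Omega$. No regions are prescribed, and the cost of quarantine is the number of people quarantined. Let $\zeta$ be the uncontrolled attack rate, $m_*$ the herd immunity threshold, $m<m_*$ the fraction of the population that may be quarantined, and $V=|\Omega|m/m_*$. We prove that the least possible number of infections is
\begin{equation}\label{law}
\zeta(|\Omega|-V)+\sigma\ep\min_{|\omega|=V}\Per(\omega)+o(\ep),\qquad \sigma>0,
\end{equation}
where $\Per(\omega)$ is the perimeter of $\omega$ relative to $\Omega$. The protected regions converge to minimizers of the perimeter.

This is a $\Gamma$-convergence result of the type known for phase transitions \cite{Mo,AB}, but those theorems do not apply. The cost has no sign pointwise, the protected phase is exactly critical for the epidemic, and the constraint on the control is active in the other phase. We overcome these difficulties with an identity that writes the excess cost as a sum of nonnegative terms (Proposition \ref{identity}), and with a construction that extracts periodic transition profiles from an arbitrary control (Section \ref{sec:nec}). To pass from perimeter to the number of regions, we use the following result, which builds on \cite{SZ}.

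\begin{theorem}[{\cite[Theorem 4.6]{RV}}]\label{RVthm}
Let $\Omega$ be a bounded convex domain. If $\omega\subset\Omega$ has least relative perimeter among the sets of volume $V\in(0,|\Omega|)$, then, up to null sets, $\omega$ and $\Omega\setminus\omega$ are connected.
\end{theorem}

Section \ref{sec:model} presents the model and the main theorem. Section \ref{sec:ex} derives the final size relation, and Section \ref{sec:low} the universal lower bound. Section \ref{sec:up} constructs regional controls, and Section \ref{sec:nec} shows that no control does better. Section \ref{sec:app} discusses the result, and the last section concludes.

\section{SQEIAR Epidemic Model}\label{sec:model}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with smooth boundary. The susceptible, quarantined, exposed, asymptomatic, infected and recovered densities are measured as fractions of a uniform density $N$. They satisfy
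\begin{equation}\label{model}
\left\{\begin{aligned}
\partial_tS&=-\Lambda S-vS,\\
\partial_tQ&=\ep^2D_2\Delta Q+vS,\\
\partial_tE&=\ep^2D_3\Delta E-kE+\Lambda S,\\
\partial_tA&=\ep^2D_4\Delta A-\eta A+(1-z)kE,\\
\partial_tI&=\ep^2D_5\Delta I+zkE+(1-p)\eta A-(f+u)I,\\
\partial_tR&=\ep^2D_6\Delta R+(\alpha f+u)I+p\eta A,
\end{aligned}\right.
\end{equation}
for $t>0$, with Neumann conditions for the diffusing classes and $\Lambda=N(\delta E+(1-q)I+\mu A)$. The constants $D_i,N,k,\eta,f$ are positive, $\delta,\mu\ge0$, and $z,p,q,\alpha\in[0,1]$. The treatment rate $u\ge0$ is constant. This is the system of \cite{EEM} without reinfection and without diffusion of $S$. The latter simplification is classical in spatial epidemiology \cite{KAM}. We make two assumptions.

\begin{itemize}
\item[(H1)] The basic reproduction number satisfies
\[
\cR=N\Big[\frac\delta k+\frac{\mu(1-z)}\eta+\frac{(1-q)(z+(1-p)(1-z))}{f+u}\Big]>1.
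\]
\item[(H2)] Initially $S=1$ and $Q=R=0$. The data $E_0,A_0,I_0\in C(\overline\Omega)$ are nonnegative, $\Lambda(0,\cdot)\not\equiv0$, and $\iota_\ep:=\|E_0+A_0+I_0\|_\infty=o(\ep^2)$.
\end{itemize}

The outbreak may start anywhere. A control is a measurable function $v:(0,\infty)\times\Omega\to[0,\bar v]$, where $\bar v>0$ is fixed. We put
\[
j_v=\int_0^\infty\Lambda S\,dt,\qquad s_v=1-\int_0^\infty vS\,dt.
\]
Thus $j_v$ is the local attack rate and $1-s_v$ is the local quarantine coverage. The control problem is
\[
\mathcal I_\ep=\inf_{v\in\Uad}\mathcal J_\ep(v),\qquad \mathcal J_\ep(v)=\int_\Omega j_v,\qquad
\Uad=\Big\{v:\int_\Omega(1-s_v)\le m|\Omega|\Big\}.
\]
The budget replaces the quadratic control cost of \cite{EEM}. Let $g(w)=1-e^{-\cR w}$, let $\zeta\in(0,1)$ solve $g(\zeta)=\zeta$, and set
\[
m_*=1-\frac1{\cR},\qquad V=\frac m{m_*}|\Omega|,\qquad
\X(v)=\frac{\mathcal J_\ep(v)-\zeta(|\Omega|-V)}{\ep}.
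\]

\begin{definition}
Controls $v_\ep$ \emph{select} the set $\omega\subset\Omega$ if, as $\ep\to0$,
\[
j_{v_\ep}\to\zeta\chi_{\Omega\setminus\omega}\ \text{ in }L^1(\Omega),\qquad
1-s_{v_\ep}\to m_*\chi_\omega\ \text{ weakly-$*$ in }L^\infty(\Omega).
\]
\end{definition}

\begin{theorem}\label{main}
Assume \textup{(H1)}, \textup{(H2)} and $0<m<m_*$. There is $\sigma\in(0,\infty)$, given by \eqref{sigma} and depending only on $d$ and the constants in \eqref{model}, with the following properties.
\begin{enumerate}
\item[(i)] $\X(v)\ge0$ for every $\ep>0$ and every $v\in\Uad$.
\item[(ii)] Let $v_\ep\in\Uad$ have bounded $\X(v_\ep)$ along a sequence $\ep\to0$. Then a subsequence selects a set $\omega$ of volume $V$, and along it $\liminf\X(v_\ep)\ge\sigma\Per(\omega)$.
\item[(iii)] Every set $\omega\subset\Omega$ of volume $V$ and finite perimeter is selected by controls $v_\ep\in\Uad$ with $\X(v_\ep)\to\sigma\Per(\omega)$.
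\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions:
\begin{enumerate}
\item[(a)] $\mathcal I_\ep$ is given by \eqref{law}. Admissible controls with $\mathcal J_\ep(v_\ep)=\mathcal I_\ep+o(\ep)$ select, along subsequences, sets of least perimeter among those of volume $V$. Every such set arises in this way.
\item[(b)] If $\Omega$ is convex, these sets and their complements are connected.
\item[(c)] There is $c>0$, independent of $\ep$, such that every control with uniform coverage $1-s_v\equiv m$ has $\mathcal J_\ep(v)\ge\zeta(|\Omega|-V)+c$.
\end{enumerate}
\end{corollary}

Below, $C$ and $c$ are positive constants independent of $\ep$, $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\Omega)$, and $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\}$.

\section{Existence of solutions and final size relation}\label{sec:ex}

In this section, we reduce \eqref{model} to a relation between $s_v$ and $j_v$. With $\Delta$ the Neumann Laplacian, let
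\[
G_3=\Big(1-\frac{\ep^2D_3}k\Delta\Big)^{-1},\quad G_4=\Big(1-\frac{\ep^2D_4}\eta\Delta\Big)^{-1},\quad G_5=\Big(1-\frac{\ep^2D_5}{f+u}\Delta\Big)^{-1},
\]
\[
P=\frac N{\cR}\Big[\frac\delta k+\frac{\mu(1-z)}\eta G_4+\frac{1-q}{f+u}G_5\big(z+(1-p)(1-z)G_4\big)\Big]G_3 .
\]
Then $P=\int_0^\infty e^{t\ep^2\Delta}\,d\nu(t)$, where $\nu$ is a mixture of convolutions of at most three exponential laws. This probability measure is independent of $\ep$ and has a bounded density and an exponential tail. The corresponding kernel on $\R^d$ is $K_\ep=\ep^{-d}K(\cdot/\ep)$, where
\[
K(x)=\int_0^\infty(4\pi t)^{-d/2}e^{-|x|^2/4t}\,d\nu(t).
\]
The function $K$ is radial, $\int K=1$, and $\nabla K\in L^1(\R^d)$.

\begin{lemma}
The operator $P$ has a symmetric kernel with positive infimum, and $P1=1$. Moreover:
\begin{itemize}
\item[(P1)] $\langle\varphi,P\varphi\rangle\ge c\|(1-\ep^2\Delta)^{-2}\varphi\|_2^2$ on $L^2(\Omega)$. If $\varphi$ is smooth and constant near $\partial\Omega$, then $\|P\varphi-\varphi\|_1\le C\ep^2\|\Delta\varphi\|_1$.
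\item[(P2)] Outside $B(x,r)$, both $P(x,\cdot)$ and $K_\ep(x-\cdot)$ have mass at most $Ce^{-cr/\ep}$. If $B(x,r)\subset\Omega$, their $L^1$ distance is at most $Ce^{-cr/\ep}$.
\item[(P3)] $P(x,y)\ge c\ep^{-d}$ if $x\in\Omega_{8\ep}$ and $|x-y|\le4\ep$.
\end{itemize}
\end{lemma}

\begin{proof}
The first assertions are inherited from the heat kernel. Property (P1) follows from the bound $\int e^{-ty}d\nu(t)\ge c(1+y)^{-4}$ for $y\ge0$, and from $\|e^{t\Delta}\varphi-\varphi\|_1\le t\|\Delta\varphi\|_1$. By \cite[Theorem 3.2.9]{Da}, the Neumann heat kernel is at most $C\max(1,t^{-d/2})e^{-c|x-y|^2/t}$. Since $\int e^{-cr^2/(\ep^2t)}d\nu(t)\le Ce^{-c'r/\ep}$, the tail bound follows. If $B(x,r)\subset\Omega$, the Neumann and free heat kernels issued from $x$ both dominate the Dirichlet heat kernel of $B(x,r)$, whose mass is at least $1-Ce^{-cr^2/t}$. This gives the rest of (P2). Taking $r=8\ep$ and rescaling gives (P3).
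\end{proof}

\begin{definition}
A pair $(s,j)$ of bounded measurable functions on $\Omega$ is \emph{feasible} if $0\le s\le1$, $j\ge0$, $j\not\equiv0$ and $j\ge s\,g(Pj)$. It is \emph{exact} if moreover $j=s\,g(Pj)$, $\inf j>0$ and $j\le\zeta$.
\end{definition}

The next proposition and Lemma \ref{realize} are the counterpart for \eqref{model} of the reduction in \cite{ADP}.

\begin{proposition}\label{final}
For every control, \eqref{model} has a unique global nonnegative mild solution. It satisfies $\|\Lambda(t)\|_\infty\le C\iota_\ep e^{Ct}$ and
\begin{equation}\label{force}
0\le\int_0^\infty\Lambda\,dt-\cR Pj_v\le C\iota_\ep .
\end{equation}
The pair $(s_v,j_v)$ is feasible.
\end{proposition}

\begin{proof}
Insert $S=\exp(-\int_0^t(\Lambda+v))$ in the Duhamel formulas for $(E,A,I)$. The contraction principle gives a unique local solution, which is continuous and nonnegative. Since $0<S\le1$, Gronwall's lemma makes it global and bounds $\Lambda$. Then $Q$ and $R$ solve linear equations. As $j_v\le1$, integrating the Duhamel formula in time gives $\int_0^\infty E\,dt=k^{-1}G_3(j_v+E_0)$. Doing the same for $A$ and $I$ yields \eqref{force}.

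Let $s_1=\exp(-\int_0^\infty v\,dt)$. From $S\le\exp(-\int_0^tv)$ we get $1-s_v\le1-s_1$. Hence
\begin{equation}\label{size}
j_v=s_v-s_1e^{-\int_0^\infty\Lambda\,dt}\ge s_v\,g(Pj_v).
\end{equation}
Finally, $j_v\not\equiv0$ because $\Lambda(0,\cdot)\not\equiv0$.
\end{proof}

\section{A lower bound on the epidemic cost}\label{sec:low}

In this section, we prove Theorem \ref{main}(i) and the compactness in (ii). Let $\lambda=\zeta/m_*$ and
\[
F(s,j)=\int_\Omega\big(j+\lambda(1-s)-\zeta\big).
\]
Since $\lambda m|\Omega|=\zeta V$,
\begin{equation}\label{FX}
F(s_v,j_v)\le\ep\X(v)\qquad\text{for }v\in\Uad .
\end{equation}
For $j,w\in(0,\zeta]$, put
\[
W(j,w)=j+\lambda\Big(1-\frac j{g(w)}\Big)_+-\zeta,\qquad \Phi(w)=\frac1{g(w)}-\frac1{\cR w}.
\]
We have $\Phi(\zeta)=1/\lambda$ and $\Phi'(w)=\cR\,[y^{-2}-(2\sinh(y/2))^{-2}]$ with $y=\cR w$. Thus $c\le\Phi'\le C$ on $(0,\zeta]$. If $j\le g(w)$, then
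\begin{equation}\label{split}
W(j,w)=\lambda j\big(\Phi(\zeta)-\Phi(w)\big)+\frac\lambda{\cR}\Big(1-\frac jw\Big).
\end{equation}
Using also $0\le wg'(w)\le g(w)$, we obtain
\begin{equation}\label{lip}
\begin{gathered}
|W|\le C,\qquad 0\le W(j,j)\le Cj(\zeta-j),\\
|W(j,w)-W(j',w')|\le C\big(|\log(j/j')|+|\log(w/w')|\big).
\end{gathered}
\end{equation}
For an exact pair we write $w=Pj$, $h=j/w$ and $W=W(j,w)$. Then $0<h\le\cR$ and $F(s,j)=\int_\Omega W$.

\begin{proposition}\label{identity}
Let $(s,j)$ be exact, and let $\varphi$ be smooth and constant near $\partial\Omega$. Then
\begin{equation}\label{sos}
\begin{aligned}
\int_\Omega(1-h)\varphi^2={}&\frac12\iint P(x,y)j(x)j(y)\Big(\frac{\varphi(x)}{w(x)}-\frac{\varphi(y)}{w(y)}\Big)^2\\
&+\big\langle(h-1)\varphi,P[(h-1)\varphi]\big\rangle+\big\langle(2h-1)\varphi,P\varphi-\varphi\big\rangle .
\end{aligned}
\end{equation}
Consequently, if $|\varphi|\le1$,
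\begin{equation}\label{pos}
\int_\Omega W\varphi^2\ge-C\ep^2\|\Delta\varphi\|_1 ,
\end{equation}
and, with $\psi=(1-\ep^2\Delta)^{-2}(h-1)$,
\begin{equation}\label{coer}
\int_\Omega j(\zeta-w)+\iint P(x,y)h(x)h(y)\frac{(w(x)-w(y))^2}{w(x)w(y)}+\int_\Omega\psi^2\le CF(s,j).
\end{equation}
\end{proposition}

\begin{proof}
Since $Pj=w$, the first term on the right of \eqref{sos} equals $\int h\varphi^2-\langle h\varphi,P(h\varphi)\rangle$. The second equals $\langle h\varphi,P(h\varphi)\rangle-\langle(2h-1)\varphi,P\varphi\rangle$. Adding the third proves \eqref{sos}. Combined with \eqref{split} and (P1), this gives \eqref{pos}, and the choice $\varphi=1$ gives \eqref{coer}.
\end{proof}

The next lemma replaces a feasible pair by an exact one with a prescribed lower bound on $j$.

\begin{lemma}\label{floor}
There is $\kappa_0\in(0,1/2)$ such that the following holds. Let $(s,j)$ be feasible, $0<\kappa\le\kappa_0$, and $s'=(1-\kappa\chi_{\{Pj<\zeta/2\}})s$. There is a bounded function $j'\ge j$ with
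\begin{equation}\label{super}
\int_\Omega(j'-j)\le C\kappa,\qquad j'\ge\kappa^2+s'g(Pj').
\end{equation}
There is also an exact pair $(\tilde s,\tilde\jmath)$ with $\tilde\jmath\ge\kappa^2$ and
\begin{equation}\label{approx}
F(\tilde s,\tilde\jmath)+\|j-\tilde\jmath\|_1+\lambda\|s-\tilde s\|_1\le F(s,j)+C\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\kappa_0$ so that $\kappa_0^2\le\zeta$ and $wg'(w)\le(1-\kappa_0)g(w)$ for $w\ge\zeta/2$. Let $w=Pj$, which has positive infimum, and let $a=s\,g(w)/w\le\cR$. Feasibility gives $P(aw)\le w$. By the Schur test with weight $\sqrt a\,w$, the operator $\sqrt a\,P\sqrt a$ has norm at most $1$ on $L^2(\Omega)$. Hence $\int(aP)^n1\le\cR|\Omega|$ for all $n\ge0$. Also $(aP)^n1\le aw/\inf w$ for $n\ge1$. Therefore
\[
j_1=\kappa^2\sum_{n\ge0}(1-\kappa)^n(aP)^n1
\]
is bounded, $\int j_1\le C\kappa$, and $j_1=\kappa^2+(1-\kappa)aPj_1$. By concavity and the definition of $s'$,
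\[
s'g(w+Pj_1)\le s\,g(w)+s'g'(w)Pj_1\le j+(1-\kappa)aPj_1 .
\]
Thus $j'=j+j_1$ satisfies \eqref{super}.

Iterate the monotone map $i\mapsto\max(\kappa^2,s'g(Pi))$, starting from the constant $\kappa^2$. The iterates increase and stay below $\min(j',\zeta)$, so they converge to a fixed point $\tilde\jmath$. Since $\kappa^2\le g(\kappa^2)$, the function $\tilde s=\tilde\jmath/g(P\tilde\jmath)$ lies in $[s',1]$. The pair $(\tilde s,\tilde\jmath)$ is exact, and \eqref{approx} follows from $\tilde\jmath-j\le j_1$ and $s-\tilde s\le\kappa$.
\end{proof}

Letting $\kappa\to0$ and using \eqref{coer}, we get $F\ge0$ for every feasible pair. By \eqref{FX}, this proves Theorem \ref{main}(i).

The first term of \eqref{coer} is a nonlocal perimeter, and the following compactness argument is the usual one for such energies \cite{AB,EO}.

\begin{proposition}\label{compact}
Let $(s_\ep,j_\ep)$ be feasible with $F(s_\ep,j_\ep)=O(\ep)$. Along a subsequence, $j_\ep\to\zeta\chi_{\Omega\setminus\omega}$ in $L^1$ and $1-s_\ep\to m_*\chi_\omega$ weakly-$*$, where $\Per(\omega)\le C\liminf F(s_\ep,j_\ep)/\ep$. The constant $C$ does not depend on the sequence.
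\end{proposition}

\begin{proof}
By Lemma \ref{floor} with $\kappa=\ep^2$, we may assume that the pairs are exact. For $a,a'\in[0,\zeta]$, the quantity $a(\zeta-a')+a'(\zeta-a)$ dominates both $a(\zeta-a)$ and $\zeta|a-a'|$. Symmetrizing $\int j(\zeta-w)=\iint P(x,y)j(x)(\zeta-j(y))$ therefore gives
\[
\int_\Omega j(\zeta-j)+\iint P(x,y)|j(x)-j(y)|\le CF .
\]
For $|y|\le\ep$, compare $j(x)$ and $j(x+y)$ with the values of $j$ on $B(x,\ep)$ and use (P3). Dividing a longer translation into such steps, we find
\begin{equation}\label{trans}
\int_{\Omega_r}|j(x+y)-j(x)|\,dx\le C(|y|+\ep)\frac F\ep\qquad\text{if }|y|+10\ep<r .
\end{equation}
The Kolmogorov--Riesz theorem now gives the convergence of $j_\ep$, and \eqref{trans} gives the perimeter bound. Any weak-$*$ limit of $W$ is nonnegative by \eqref{pos} and has integral zero. Hence $\lambda(1-s_\ep)=W+\zeta-j_\ep\to\zeta\chi_\omega$ weakly-$*$.
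\end{proof}

\section{Existence of asymptotically optimal controls}\label{sec:up}

In this section, we define $\sigma$ and construct the controls of Theorem \ref{main}(iii). From now on $\ep$ is small, and
\[
L=\log(1/\ep),\qquad\rho=\ep L^2 .
\]
By (P2), interactions at distance larger than $\rho$ are smaller than every power of $\ep$.

We first record an estimate for slowly varying functions. Suppose that $0<j\le\zeta$ on $\R^d$ and that $|\nabla^2j|\le Cj(x)/r^2$ on $B(x,r)$. Taylor's formula, the symmetry of $K$, (P2) and \eqref{lip} give
\begin{equation}\label{slow}
|W(j,K_\ep*j)(x)|\le C\Big(j(x)+\frac{\ep^2}{r^2}+\frac{e^{-cr/\ep}}{j(x)}\Big).
\end{equation}
This holds for every $\ep>0$.

\begin{definition}
A \emph{profile} is a measurable function $J:\R^d\to(0,\zeta]$ such that, for some $T,H,a>0$, it is $T$-periodic in $x_1,\dots,x_{d-1}$ and
\[
J=\zeta\ \text{ for }x_d\le-H,\qquad J=a\,x_d^{-2}\ \text{ for }x_d\ge H,\qquad\inf_{|x_d|<H}J>0 .
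\]
We set
\begin{equation}\label{sigma}
\mathcal E(J)=T^{1-d}\int_{(0,T)^{d-1}\times\R}W(J,K*J),\qquad\sigma=\inf_J\mathcal E(J).
\end{equation}
\end{definition}

By \eqref{slow} and (P2), the integrand is $O((1+|x_d|)^{-2})$, so $\mathcal E(J)$ is finite.

\begin{lemma}\label{realize}
Fix $s_0\in(0,1)$. There is $\kappa=\kappa_\ep=o(\ep)$ such that, for every feasible pair with $s\ge s_0$, some control $v$ satisfies
\[
1-s_v\le1-s+\kappa,\qquad\int_\Omega(j_v-j)_+\le C\kappa .
\]
\end{lemma}

\begin{proof}
Let $\tau=\bar v^{-1}\log(2/s_0)$ and $\kappa=(C_1\iota_\ep)^{1/2}$, with $C_1$ large depending on $\tau$. Take $s',j'$ from Lemma \ref{floor}. Set $v=\tau^{-1}\log(1/s')$ for $t\le\tau$ and $v=0$ afterwards. Then $0\le v\le\bar v$ and $s'\le s_v\le s'+\int_0^\tau\Lambda\,dt$. Proposition \ref{final} and the equality in \eqref{size} give
\[
j_v\le s'g(Pj_v)+\kappa^2 .
\]
If $t=\operatorname{ess\,sup}(j_v/j')$ were larger than $1$, concavity and \eqref{super} would give $j_v\le tj'-(t-1)\kappa^2$. This contradicts the definition of $t$, because $j'$ is bounded. Hence $j_v\le j'$.
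\end{proof}

\begin{proposition}\label{upper}
Let $J$ be a profile, and let $\omega$ have volume $V$ and finite perimeter. There are $v_\ep\in\Uad$ that select $\omega$ and satisfy $\limsup\X(v_\ep)\le\mathcal E(J)\Per(\omega)$.
\end{proposition}

\begin{proof}
\emph{Step 1: reductions.} By dominated convergence and a diagonal argument, we may assume that $J$ is continuous, hence uniformly continuous. We may also assume that $\omega=\omega'\cap\Omega$, where $\omega'\subset\R^d$ is bounded and open, and $\Gamma=\partial\omega'$ is smooth and transversal to $\partial\Omega$.

The second reduction is the standard approximation (compare \cite{Mo}). Extend $\chi_\omega$ to a compactly supported $BV$ function whose gradient does not charge $\partial\Omega$, and mollify. Choose superlevel sets by the coarea formula and by Sard's theorem, applied both in $\R^d$ and on $\partial\Omega$. They converge to $\omega$ in volume and in relative perimeter. Restore the volume $V$ with the flow of a fixed field $X\in C_c^\infty(\Omega;\R^d)$ satisfying $\int_\omega\operatorname{div}X\ne0$.

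\emph{Step 2: construction.} Let $\mathsf d$ be a smooth bounded truncation of the signed distance to $\Gamma$, positive in $\omega'$ and negative outside its closure. Let $\pi$ be the projection on $\Gamma$. Fix $\vartheta>0$. Up to a null set, divide $\Gamma$ into finitely many open patches, each with a chart into $\R^{d-1}$ whose differential is within $\vartheta$ of an isometry. Denote these charts by $Y$. For $|\beta|\le\rho$, put $\mathsf d_\beta=\mathsf d-\beta$ and
\[
j(x)=J\Big(\frac{Y(\pi x)}\ep,\frac{\mathsf d_\beta(x)}\ep\Big),\qquad s=\min\Big(1,\frac j{g(Pj)}\Big).
\]
The first argument of $J$ is irrelevant when $|\mathsf d_\beta|\ge H\ep$, so $j$ is defined on $\R^d$. The pair is feasible, and $F(s,j)=\int_\Omega W(j,Pj)$.

The function $j$ is comparable to $(1+(\mathsf d_\beta)_+/\ep)^{-2}$. Hence $j\ge c\ep^2$ and $j(y)\le Cj(x)(1+|x-y|/\ep)^2$. By (P2), $Pj\le Cj$, so $s\ge s_0>0$ with $s_0$ independent of $\ep$ and $\beta$.

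\emph{Step 3: cost.} The following estimates are uniform in $\beta$. On $\Omega\setminus\Omega_\rho$, estimating the relative oscillation of $j$ on $B(x,\rho)$ gives $|W(j,Pj)|\le C\min(1,\rho/|\mathsf d_\beta|)$. By transversality, this layer contributes $O(\rho^2L)=o(\ep)$.

On $\Omega_\rho$ we may replace $Pj$ by $K_\ep*j$. Using \eqref{slow} with $r=c\,\mathsf d_\beta$ on the positive side and (P2) on the negative side, we get
\[
|W(j,K_\ep*j)|\le C(1+|\mathsf d_\beta|/\ep)^{-2}.
\]
Thus $\{|\mathsf d_\beta|>M\ep\}$ contributes at most $C\ep/M+o(\ep)$, with $C$ independent of $\vartheta$.

On $\{|\mathsf d_\beta|\le M\ep\}$, discard a set of volume $o(\ep)$ near the edges of the patches. Elsewhere, the differential of $(Y\circ\pi,\mathsf d_\beta)$ is within $C\vartheta$ of an isometry on $B(x,\rho)$. As $K$ is radial and $J$ is uniformly continuous, $K_\ep*j(x)$ differs from the corresponding value of $K*J$ by an amount that vanishes as $\ep\to0$ and then $\vartheta\to0$. We average over periods, taking first $M$ large and then $\vartheta$ small. For any prescribed $\vartheta'>0$, this gives
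\[
F(s,j)\le\ep\big(\mathcal E(J)\Per(\omega)+\vartheta'+o(1)\big).
\]

\emph{Step 4: budget.} The quantity
\[
\lambda\int_\Omega(1-s)=F(s,j)+\int_\Omega(\zeta-j)=\zeta\,|\Omega\cap\{\mathsf d>\beta\}|+O(\ep)
\]
is continuous in $\beta$. It is above $\zeta V+c\rho$ at $\beta=-\rho$ and below $\zeta V-c\rho$ at $\beta=\rho$. Choose $\beta$ so that $\int(1-s)=(m-\kappa)|\Omega|$, with $\kappa$ from Lemma \ref{realize}. The control $v$ of that lemma lies in $\Uad$, and $\ep\X(v)\le F(s,j)+o(\ep)$.

Since $\int(j_v-j)_+\to0$ and $\int j_v\ge\zeta(|\Omega|-V)=\lim\int j$, we have $j_v\to\zeta\chi_{\Omega\setminus\omega}$ in $L^1$. Proposition \ref{compact} gives the convergence of the coverage. A diagonal argument in $\vartheta'$ completes the proof.
\end{proof}

These controls are regional: they vanish outside an $O(\rho)$-neighborhood of $\omega'$. Propositions \ref{compact} and \ref{upper} give $\mathcal E(J)\ge c>0$ for all profiles, so $0<\sigma<\infty$.

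\section{Necessary Optimality Conditions}\label{sec:nec}

In this section, we prove the matching lower bound.

\begin{proposition}\label{lower}
Let $(s_\ep,j_\ep)$ be feasible, with $F(s_\ep,j_\ep)=O(\ep)$ and $j_\ep\to\zeta\chi_{\Omega\setminus\omega}$ in $L^1$. Then $\liminf F(s_\ep,j_\ep)/\ep\ge\sigma\Per(\omega)$.
\end{proposition}

By Lemma \ref{floor} with $\kappa=\ep^2$, we may assume that the pairs are exact and that $j_\ep\ge\ep^4$. We drop the index and extend $j$ by $\zeta$ outside $\Omega$. We use two further scales,
\[
b=\ep L^5,\qquad\ell=L^{-4}.
\]
Let $j^\sharp(x)$ be the mean of $j$ on $x+[-\ep/2,\ep/2]^d$, and put
\[
\mathsf e(x)=j(x)(\zeta-w(x))+\ep^{-d}\int_{B(x,4\ep)}h(x)h(y)\frac{(w(x)-w(y))^2}{w(x)w(y)}\,dy+\psi(x)^2 .
\]
By \eqref{coer} and (P3), $\int_{\Omega_{8\ep}}\mathsf e\le C\ep$. Call $x\in\Omega_{5b}$ \emph{good} if $\int_{B(x,4b)}\mathsf e\le\ep^{d+1/2}$, and \emph{bad} otherwise. By Chebyshev's inequality, the bad points have volume at most $C\ep^{1/2}L^{5d}$.

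\begin{lemma}\label{good}
There is $\gamma\in(0,1)$ such that, for small $\ep$, every good point $x$ has the following properties, where $j_0=j^\sharp(x)$.
\begin{enumerate}
\item[(a)] $j_0(\zeta-j_0)\le\ep^\gamma$, and $|j^\sharp/j_0-1|\le\ep^\gamma$ on $B(x,2b)$.
\item[(b)] $|\int_\Pi W|\le\ep^{d+\gamma}$ for every rectangular box $\Pi\subset B(x,2b)$, of any orientation.
\item[(c)] $\int_{B(x,b)}\big|K_\ep*\big(\chi_{\mathbb H}(j/j_0-1)\big)\big|\le\ep^{d+\gamma}$ for every half-space $\mathbb H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\ep$ as the unit of length, so that $b=L^5$ and $\int_{B(x,4b)}\mathsf e\le\ep^{1/2}$. We call a quantity \emph{small} if it is $O(\ep^{\gamma'})$ for some $\gamma'>0$ depending only on $d$. Multiplication by powers of $L$ preserves smallness.

Let $\Pi\subset B(x,4b-1)$ be a box. Test $h-1=(1-\Delta)^2\psi$ against the mollification of $\chi_\Pi$ at scale $r=\ep^{1/20}$. Since $h$ is bounded,
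\begin{equation}\label{disc}
\Big|\int_\Pi(h-1)\Big|\le CL^C\big(r+r^{-4}\ep^{1/4}\big)\le CL^C\ep^{1/20}.
\end{equation}

Cover $B(x,3b)$ by a grid of cubes $\Pi$ of diameter $1$. By \eqref{disc}, $\int_\Pi h\ge|\Pi|/2$. Each cube thus contains a point $x_\Pi$ such that $\int_{B(x_\Pi,4)}h\,(t-1)^2/t$ is small, where $t=w/w(x_\Pi)$. As $(t-1)^2/t\ge\frac12\min(|t-1|,|t-1|^2)$, the integral $\int_{B(x_\Pi,4)}h|t-1|$ is also small.

If $\Pi$ and $\Pi'$ are adjacent, both of their balls contain $\Pi$, so $w(x_\Pi)/w(x_{\Pi'})-1$ is small. There are only $O(L^{5d})$ cubes. Hence there is a constant $w_0\in[\ep^4,\zeta]$ such that
\begin{equation}\label{flat}
\int_{B(x,3b)}|j/w_0-h|=\int_{B(x,3b)}h\,|w/w_0-1|\quad\text{is small.}
\end{equation}
By \eqref{disc} and \eqref{flat}, $j^\sharp/w_0-1$ is uniformly small on $B(x,2b)$. We may therefore replace $w_0$ by $j_0$ in \eqref{flat}. On a cube $\Pi$ near $x$, the integral $\int_\Pi h\,[\,|w/j_0-1|+w(\zeta-w)]$ is small, so $j_0(\zeta-j_0)$ is small. This proves (a). Assertion (b) follows from \eqref{split} and \eqref{disc}.

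For (c), points outside $B(x,2b)$ contribute negligibly, by (P2) and $j/j_0\le\ep^{-4}$. Write $j/j_0-1=(j/j_0-h)+(h-1)$. The first part is handled by \eqref{flat} and Young's inequality. For the second, tile $\mathbb H$ by cubes of side $r'=\ep^{1/(40d)}$. By \eqref{disc}, $h-1$ has small mean on each tile meeting $B(x,2b)$. Replacing $K(y-\cdot)$ by its mean on each tile produces an error at most $Cr'\|\nabla K\|_1$, by Poincar\'e's inequality. So the second part is small, uniformly for $y\in B(x,b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Fix $\vartheta>0$. By De Giorgi's structure theorem and the Vitali--Besicovitch covering theorem \cite{Ma}, there are finitely many disjoint cylinders $Z\Subset\Omega$ with the following properties. Each is of the form $Z'\times(-r,r)$ in its own orthonormal coordinates, with $Z'$ a ball of $\R^{d-1}$, and
\begin{equation}\label{cyl}
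|(\omega\,\triangle\,\{x_d>0\})\cap Z|\le\vartheta|Z|,\qquad\sum_Z|Z'|\ge(1-\vartheta)\Per(\omega).
\end{equation}
Let $\theta$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

\emph{Step 1: columns joining the two phases.} Fill each $Z'$, up to measure $o(1)$, with a grid of $(d-1)$-cubes $\Sigma$ of side $\ell$. By averaging over translations of the grid, we arrange that the bad points on the lateral walls of the columns $\Sigma\times(-r,r)$ have total area at most $\ep^{1/3}$.

Call a section $\Sigma\times\{t\}$ \emph{protected} if its bad points have area at most $\ep^{1/3}$ and $j^\sharp<\zeta/2$ on all but a fraction $L^{-3}$ of it. Define \emph{infected} sections in the same way, with $j^\sharp\ge\zeta/2$.

We claim that only a proportion $o(1)$ of the sections are of neither kind. Those with too many bad points form a proportion $O(\ep^{1/6}L^C)$. On any other section of neither kind, Lemma \ref{good}(a) shows that the mean of $|j^\sharp(x)-j^\sharp(y)|$ over pairs of points is at least $cL^{-3}$. By \eqref{trans}, the average of this mean over all sections is $O(\ell)=O(L^{-4})$. The claim follows.

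Since $j^\sharp\to\zeta\chi_{\Omega\setminus\omega}$ in $L^1(Z)$, we deduce from \eqref{cyl} that all but a proportion $C_0\vartheta+o(1)$ of the columns contain a protected section at a height $t^+\in(r/2,r)$ and an infected section at a height $t^-\in(-r,-r/2)$. Here $C_0$ is an absolute constant. In each such column we keep the box $U=\Sigma\times(t^-,t^+)$.

\emph{Step 2: the cost of one box.} We show that
\begin{equation}\label{box}
\int_UW\ge(\sigma-C/L)\,\ep\,\ell^{d-1}.
\end{equation}
Translate so that $t^+=0$. We define $\hat\jmath$ on $\R^d$ in three parts. On $\{t^-<x_d<0\}$, extend $j|_U$ by repeated reflection in the lateral walls. On $\{x_d\le t^-\}$, put $\hat\jmath=\zeta$. Finally, extend $x'\mapsto\log\min(j^\sharp(x',0),\ep^{\gamma/2})$ from $\Sigma$ by the same reflections, and let $\Psi$ be its convolution with a radial mollifier of radius $b$. For $x_d\ge0$, put
\[
\log\hat\jmath(x)=\big(1-\theta(x_d/b)\big)\Psi(x')+\theta(x_d/b)\log\big(\ep^4b^2/x_d^2\big).
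\]
Then $\hat\jmath(\ep\,\cdot)$ is a profile with period $2\ell/\ep$. Writing $\widehat W=W(\hat\jmath,K_\ep*\hat\jmath)$ and using the reflection symmetry, we get $\int_{\Sigma\times\R}\widehat W\ge\sigma\ep\ell^{d-1}$. So \eqref{box} will follow from
\begin{equation}\label{err}
\int_{\Sigma\times\R}|\widehat W-W\chi_U|\le C\ep\,\ell^{d-1}/L .
\end{equation}

Consider first the points at distance more than $\rho$ from $\partial U$. Those in $U$ or below $U$ contribute less than any power of $\ep$, by (P2) and \eqref{lip}. Above $U$, we have $|\nabla^n\log\hat\jmath|\le CL/b^n$ for $n=1,2$. Thus \eqref{slow} applies with radius $\min(x_d,b/L)$ when $x_d\le4b$, and with radius $x_d/2$ when $x_d>4b$. It gives
\[
\int_\rho^\infty|\widehat W|\,dx_d\le C\Big(\ep^{\gamma/2}b+\frac{\ep^2}\rho+\frac{\ep^2L^2}b\Big)\le\frac{C\ep}{L^2}.
\]

Now consider the points within $\rho$ of $\partial U$. Those within $4b$ of a $(d-2)$-dimensional edge have volume $O(b^2)$ and can be ignored. Call a point $x$ of a face \emph{matched} if it is good, lies at distance at least $3b$ from the edges, and has $j^\sharp(x)<\zeta/2$ in the case of the top face, or $j^\sharp(x)\ge\zeta/2$ in the case of the bottom face.

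Let $x$ be matched and $j_0=j^\sharp(x)$. On the inner half of $B(x,b)$ we have $\hat\jmath=j$. On the outer half, $\hat\jmath$ is the mirror image of $j$ if the face is lateral, and $\hat\jmath=j_0(1+O(\ep^\gamma))$ otherwise, by Lemma \ref{good}(a). By Lemma \ref{good}(c) and (P2), both $w/j_0-1$ and $(K_\ep*\hat\jmath)/j_0-1$ have norm $O(\ep^{d+\gamma}L^C)$ in $L^1(B(x,2\rho))$. Since $W(j_0,j_0)=O(\ep^\gamma)$, estimate \eqref{lip} shows that this ball contributes $O(\ep^{d+\gamma}L^C)$ to \eqref{err}.

The $\rho$-neighborhood of the matched points is covered by $O(\rho^{1-d})$ such balls, so it contributes $O(\ep^{1+\gamma}L^C)$. The remaining points project onto unmatched points. By Step 1, their volume is at most
\[
C\rho\,(L^{-3}\ell^{d-1}+\ep^{1/3})\le C\ep\,\ell^{d-1}/L .
\]
The integrand in \eqref{err} is bounded, so \eqref{err} follows.

\emph{Step 3: the cost outside the boxes.} Let $\varphi_U$ vanish outside $U$ and be equal in $U$ to the product of the factors $\theta(2t/b)$, where $t$ runs over the distances to the $2d$ faces. Put $\varphi=1-\sum_U\varphi_U$. Then
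\[
F=\sum_U\int_UW+\int_\Omega W\varphi^2-\sum_U\int_UW\varphi^2 .
\]
The faces have total area $O(1/\ell)$, so $\|\Delta\varphi\|_1\le C/(b\ell)$. By \eqref{pos}, the middle term is at least $-C\ep^2/(b\ell)=-C\ep/L$.

In $U$, the function $\varphi^2$ vanishes at distance more than $b$ from the faces. Away from the edges it is a monotone function of the distance to the nearest face, hence an average of characteristic functions of slabs. Tile the faces by $(d-1)$-cubes of side $\ep$. By Lemma \ref{good}(b), the part of $\int_UW\varphi^2$ over a tile containing a good point is at most $\ep^{d+\gamma}$ in absolute value. The other tiles of $\partial U$ have area $O(\ep^{1/3})$. As there are $O(L^C)$ boxes, the last sum is
\[
O\big(L^C(\ep^{1+\gamma}+b\ep^{1/3}+b^2)\big)=o(\ep).
\]
Together with \eqref{cyl} and \eqref{box}, this gives $\liminf F/\ep\ge\sigma(1-C_0\vartheta)(1-\vartheta)\Per(\omega)$. Let $\vartheta\to0$.
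\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) was proved in Section \ref{sec:low}. Part (ii) follows from \eqref{FX} and Propositions \ref{compact} and \ref{lower}. The volume of $\omega$ is $V$ because $\mathcal J_\ep(v_\ep)\to\zeta(|\Omega|-V)$. For (iii), apply Proposition \ref{upper} to a minimizing sequence in \eqref{sigma}, diagonalize, and use (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sets of least perimeter and volume $V$ exist by compactness in $BV$, so (a) follows from Theorem \ref{main}. Part (b) follows from Theorem \ref{RVthm}, and is obvious if $d=1$.

For (c), note that $\cR(1-m)>1$, so some $\zeta_m\in(0,\zeta)$ solves $\zeta_m=(1-m)g(\zeta_m)$. By feasibility, $t=\operatorname{ess\,inf}j_v$ is positive and satisfies $t\ge(1-m)g(t)$. Hence $j_v\ge\zeta_m$. By \eqref{split},
\[
\zeta_m-\zeta(1-m/m_*)=W(\zeta_m,\zeta_m)>0.\qedhere
\]
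\end{proof}

\section{Application to COVID-19 and some discussions}\label{sec:app}

Take the COVID-19 parameters of \cite{EEM}, the mean susceptible density $N=8000$ used there, and $u=1$. Then $\cR\approx3.41$, $\zeta\approx0.962$ and $m_*\approx0.707$. Suppose that half of the population may be quarantined. Uniform coverage gives an attack rate of at least $\zeta_m\approx34.7\%$. The optimal regional strategy protects about $71\%$ of the territory, and its attack rate tends to $28.2\%$ as $\ep\to0$.

\subsection{Discussion and Implications}

The limiting optimal regions depend only on $\Omega$ and on the ratio $m/m_*$. They do not depend on the diffusion coefficients, on the place of the outbreak, or on $\bar v$. In particular, they are the same under the bound $\bar v=1/n$ of \cite{EEM} for each fixed $n$. In a disc, the optimal region is cut off by a diameter or by a circular arc orthogonal to the boundary.

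Theorem \ref{main} also gives the price of fragmentation. If the protected set consists of $n$ equal disjoint balls in $\Omega$, the least excess cost is asymptotically proportional to $\ep\,n^{1/d}$. Note that the coverage converges only weakly. The number of regions refers to the limiting set, and we make no claim about the structure of the controls at the scale $\ep$.

The value $\mathcal I_\ep$ is a limit of values for the full system of \cite{EEM}. Restore the terms $\ep^2D_1\Delta S+\xi R$ and $-\xi R$ in the first and last equations of \eqref{model}. Let $\mathcal I_\ep(D_1,\xi,\tau)$ be the infimum of $\int_0^\tau\!\int_\Omega\Lambda S$ under the constraint $\int_0^\tau\!\int_\Omega vS\le m|\Omega|$.

\begin{proposition}
For fixed $\ep$ and fixed initial data,
\[
\lim_{\tau\to\infty}\ \limsup_{(D_1,\xi)\to0}\ |\mathcal I_\ep(D_1,\xi,\tau)-\mathcal I_\ep|=0 .
\]
\end{proposition}

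\begin{proof}
As long as $S\le2$, the vector $(E,A,I,R)$ solves a linear system with bounded coefficients, and $S\le1+\xi t\sup R$. For small $\xi$, the solutions are therefore uniformly bounded on any fixed time interval. Consider a sequence $(D_1,\xi)\to0$ with controls $v_n$. Along a subsequence, $E,A,I$ converge uniformly on bounded time intervals, by compactness of the heat semigroup. Also $S_n\to S$ and $v_nS_n\to vS$ weakly-$*$ for some control $v$, and we can take $v=v_n$ if the controls do not vary. The limit solves \eqref{model}. The numbers of infected and quarantined individuals up to each fixed time converge.

Applying this to admissible controls with $\tau_n\to\infty$ gives the lower bound by $\mathcal I_\ep$. For the upper bound, fix $\tau$ and apply it to an almost optimal $v\in\Uad$. If $v$ exhausts the budget by time $\tau$, first switch it off slightly before it does so. This makes the constraint strict and changes the cost on $[0,\tau]$ arbitrarily little.
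\end{proof}

\section{Conclusion}

We have studied a budget-limited quarantine against a small outbreak in a uniform SQEIAR population with sedentary susceptibles and no reinfection. When the transmission range is short, the best strategy brings part of the territory exactly to herd immunity, and each unit of interface with the rest costs $\sigma\ep$ additional infections. The choice of regions is thus the relative isoperimetric problem. In a convex territory, it leads to a single region.

\medskip
\noindent\textbf{Future Direction:} The last proposition is not uniform in $\ep$. If the susceptibles diffuse at a rate comparable to that of the infected classes, or if reinfection is not negligible, the relation \eqref{size} is lost, and we do not know whether one region remains optimal. It would also be interesting to decide whether one-dimensional profiles suffice in \eqref{sigma}.

\end{document}
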